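# Partially Observable Change Detection with Correlated Sensors: The Computational Limits of Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor reads $m$ out of $p$ correlated Gaussian sensors per epoch and must detect an unknown mean shift. With unlimited computation, adaptive sampling is nearly as fast as an oracle that knows the shift. We study how much of this gain survives when every epoch must be processed in polynomial time, while the known covariance may be preprocessed at any cost. The answer changes abruptly when the number $r$ of common noise factors passes $m$. For $r=\rho m$ with $\rho<1$, the best attainable ratio to the oracle delay is $1/(1-\rho)$. For $r=(1+\varepsilon)m$ the worst-case ratio is at least $\min(p,m^2)^{1-\varepsilon}$, whereas a fixed periodic schedule attains essentially $p$ for every covariance. So for $m\ge\sqrt p$, efficient adaptive sampling cannot improve the guarantee of non-adaptive sampling by any power of $p$. The lower bounds assume only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. They use one polynomially conditioned covariance matrix per problem size, with all the difficulty carried by the shift.

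## Introduction

Limits on power and bandwidth often force a monitoring system to read only a few of its sensors at a time. Zhang and Hoi (2019) formalized this as Partially Observable Multi-sensor Sequential Change Detection (POMSCD). They proposed to exploit the correlations between sensors and to choose the observed subset by a combinatorial bandit algorithm. The reward of a subset is the squared Mahalanobis length of the shift on that subset.

Their algorithm examines all $\binom pm$ subsets at every epoch. For large systems they suggest ranking the sensors individually, which discards the interactions between sensors. This leaves a basic question open: can a monitor that runs in real time obtain the joint benefit of correlation and adaptivity?

The usual hardness results for subset selection do not answer it, because they encode a hard problem in the matrix. A monitor knows the covariance long before it is switched on, and can spend any amount of effort preparing for it. Only the shift is new. We therefore allow unlimited preprocessing and restrict only the memory and the work per epoch. We call a scheme $C$-competitive if its delay is at most $C$ times the oracle delay, plus a polynomial term that does not depend on the false alarm level.

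Our contributions are as follows.

(i) We show that real-time adaptive sampling can lose almost the whole benefit of adaptivity. For every covariance, exhaustive search is $(1+\varepsilon)$-competitive and a fixed schedule is $(1+\varepsilon)p$-competitive (Corollary 2). Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no real-time scheme is $\min(p,m^2)^{1-\varepsilon}$-competitive, even with only $(1+\varepsilon)m$ noise factors (Theorem 2(a)).

(ii) For $r<m$ factors we give a real-time scheme that is $(1+\varepsilon)m/(m-r)$-competitive (Corollary 1). Its delay bound is non-asymptotic, and its constants do not depend on the strength of the factors.

(iii) We show that this ratio is optimal for every fixed value of $r/m\in(0,1)$, again under unlimited preprocessing (Theorem 2(b)).

## Related Work

Adaptive sampling for change detection was studied by Liu, Mei, and Shi (2015), and for dependent streams by Chaudhuri, Fellouris, and Tajer (2024). Gopalan, Lakshminarayanan, and Saligrama (2021) obtained order-optimal delays for finitely many actions and alternatives. Veeravalli, Fellouris, and Moustakides (2024) and Huang et al. (2026) obtained first-order optimality. These last three methods optimize over all actions, which here means all subsets. The FAST procedure of Liu et al. (2026) is first-order optimal under regularity conditions when subsets are optimized exactly. Its greedy version needs a lower bound on a submodularity ratio (Das and Kempe 2011). As we illustrate below, one strong factor can already make greedy selection arbitrarily poor.

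For a known shift, choosing the subset is an experimental design problem. We use the convex relaxation of Liu et al. (2016) and round it by a vertex argument in the tradition of Elfving (1952). Ratios of the form $m/(m-r)$ appear in Nikolov, Singh, and Tantipongpipat (2019) for designs with repetition, and Dereziński, Liang, and Mahoney (2020) treat Bayesian designs. We claim no novelty for the rounding. Our detector is related to the window-limited CUSUM of Xie, Moustakides, and Xie (2023).

Foster, Karloff, and Thaler (2015) and Lin, Mirrokni, and Woodruff (2026) prove hardness of sparse regression when the matrix is part of the input. Hardness for a fixed matrix is known for prediction risk (Zhang, Wainwright, and Jordan 2014) and for closest vectors and codewords (Alekhnovich et al. 2005). These concern different objectives. Our reduction borrows the idea of turning matrix rank into sparsity from Bhattiprolu et al. (2024). Low-rank moment matrices are used in reductions by Guruswami, Ren, and Tang (2026), and our Lemma 6 is a robust Boolean analogue of flat extension (Curto and Fialkow 1996). The new requirement here is that one matrix serve all inputs while the gap is nearly linear in its dimension. The proof does not use the PCP theorem.

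## Problem Formulation

The vectors $X(t)\in\mathbb R^p$ are independent, with law $N(0,\Sigma)$ for $t<\tau$ and $N(\mu,\Sigma)$ for $t\ge\tau$. The matrix $\Sigma\succ0$ is known, while $\tau$ and $\mu$ are unknown. At epoch $t$ a scheme chooses a set $Z(t)$ of $m$ sensors using the past, observes $X_{Z(t)}(t)$, and may stop. For the stopping time $T$ we require $ARL_0=E_\infty T\ge\gamma$, and we measure
$$ADD(\mu)=\sup_\tau E_{\tau,\mu}[T-\tau+1\mid T\ge\tau].$$
Our upper bounds hold conditionally on every pre-change history, so they also hold for the criterion of Lorden (1971).

Let $\Phi_Z$ be the inverse of the submatrix $\Sigma_Z$, padded with zeros to size $p\times p$. The *reward* of $Z$ is
$$\|\mu\|_Z^2=\mu'\Phi_Z\mu=\max_{u\ne0,\ \mathrm{supp}(u)\subseteq Z}\frac{(u'\mu)^2}{u'\Sigma u}.\tag{1}$$
It increases with $Z$, so $\Phi_Z\preceq\Sigma^{-1}$. Put $\|\mu\|_*=\max_{|Z|=m}\|\mu\|_Z$. The optimal delay of an oracle that knows $\mu$ is $(2+o(1))\log\gamma/\|\mu\|_*^2$ as $\gamma\to\infty$ (Veeravalli, Fellouris, and Moustakides 2024; see also Lemma 4).

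We say that $\Sigma$ has $r$ *factors* if $\Sigma=I+FF'$ with $F\in\mathbb R^{p\times r}$. Any positive diagonal matrix plus a positive semidefinite matrix of rank $r$ takes this form after the sensors are rescaled.

An *instance* consists of a rational $\Sigma$ (or $F$), the budget $m$, and an integer $b\ge1$. Its *size* $s$ is the bit length of the matrix plus $b$. A shift is *admissible* if $2^{-b}\le\|\mu\|_*\le2^b$. A *family* contains one scheme for each instance under consideration and each $\gamma\ge2$.

**Definition 1.** *A family is* real-time *if each scheme has $\mathrm{poly}(s,\log\gamma)$ bits of memory and executes an epoch by a randomized Boolean circuit of size $\mathrm{poly}(s,\log\gamma)$. The circuit receives the memory and the readings, rounded down and clipped to polynomially many bits. It outputs the alarm decision and the new memory, which includes the next subset. The circuit may depend arbitrarily on the instance and on $\gamma$.*

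**Definition 2.** *A family is $C$-competitive if $ARL_0\ge\gamma$ and, for every admissible $\mu$,*
$$ADD(\mu)\le\frac{2C\log\gamma+\mathrm{poly}(s)}{\|\mu\|_*^2}+\mathrm{poly}(s).$$

The polynomial remainder is essential. Under a purely asymptotic requirement, a scheme could spend exponentially many epochs on exhaustive search.

## Our Method

We first build a detector from two components, one for exploration and one for subset selection. We then construct the components.

### Online Change Detection from a Sweep and a Selector

Fix a rational $\varepsilon\in(0,1/24]$. A *sweep with constant $\Lambda$* is a list $Z_1,\dots,Z_B$ of $m$-subsets such that $V=\sum_l\Phi_{Z_l}$ satisfies
$$\Phi_Z\preceq(\Lambda/B)V\quad\text{for all }|Z|=m.\tag{2}$$
This forces $V\succ0$ and $\Lambda\ge1$.

Let $N$ be a norm with $\|\cdot\|_*/m\le N\le\|\cdot\|_*$. A *selector for $N$* maps each $\theta\in\mathbb R^p$ to an $m$-subset $Z_\theta$ with $\|\theta\|_{Z_\theta}\ge(1-\varepsilon)N(\theta)$.

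Define
$$\beta=2m+3\log\frac{2m(J+1)\binom pm}{\varepsilon},\qquad \delta_j^2=\frac{\Lambda\beta}{2^jB},$$
where $J$ is the least nonnegative integer for which $\delta_J\le\varepsilon2^{-b}/(2m)$. Then $J=O(b+\log(\Lambda p/\varepsilon))$ and $\beta=O(\bar\beta)$, where
$$\bar\beta=m\log(ep/m)+\log(b\Lambda/\varepsilon).$$
Let $\mathcal A=\{2^b(1-\varepsilon)^i:0\le i\le\lceil(2b+\log m)/\varepsilon\rceil\}$ and $h=\log(\gamma|\mathcal A|)$.

---

**Algorithm 1: Sweep, select and test**

Set $W_a=0$ for all $a\in\mathcal A$. For cycles $c=1,2,\dots$:

1. Observe $Z_1,\dots,Z_B$ at successive epochs $t_1,\dots,t_B$. Set $Y_c=V^{-1}\sum_l\Phi_{Z_l}X(t_l)$.
2. For $0\le j\le J$, let $\theta_j$ be the mean of $Y$ over the latest completed block of cycles of the form $(i2^j,(i+1)2^j]$, or $0$ if there is none.
3. Find the least $j$ with $\|\theta_j\|_{Z_{\theta_j}}\ge\delta_j/\varepsilon$, and set $\theta=\theta_j$, $Z=Z_\theta$. If there is none, set $\theta=(1,0,\dots,0)'$ and $Z=\{1,\dots,m\}$.
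4. Observe $Z$ for $B'=\lceil B/\varepsilon\rceil$ epochs. At each of them compute $\xi=\theta'\Phi_ZX(t)/\|\theta\|_Z$ and update $W_a\leftarrow(W_a+a\xi-a^2/2)^+$. Stop when some $W_a\ge h$.

---

**Lemma 1.** *Algorithm 1 has $ARL_0\ge\gamma$.*

*Proof.* Without a change, $\xi$ is standard normal given the past. Start $S_a$ at $0$ and update $S_a\leftarrow(1+S_a)e^{a\xi-a^2/2}$ together with $W_a$. Then $\sum_aS_a(t)-|\mathcal A|t$ is a supermartingale, and $S_a\ge e^{W_a}$ whenever $W_a>0$. Optional stopping gives $|\mathcal A|E_\infty[T\wedge n]\ge e^hP_\infty(T\le n)$. Let $n\to\infty$. If $T=\infty$ with positive probability, the claim is trivial. ∎

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every admissible $\mu$, Algorithm 1 satisfies*
$$ADD(\mu)\le\frac{2(1+26\varepsilon)\log\gamma+C_0\varepsilon^{-3}\Lambda\bar\beta}{N(\mu)^2}+\frac{C_0B}{\varepsilon}.$$

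*Proof.* Condition on the history before $\tau$, and let the algorithm run on past any alarm. Put $g=N(\mu)$ and choose $a\in\mathcal A$ with $(1-\varepsilon)g\le a\le g$. Let $j^*\le J$ be the least index with $\delta_{j^*}\le\varepsilon g/2$. Then
$$w:=2^{j^*+1}\le2+\frac{16\Lambda\beta}{B\varepsilon^2g^2}.\tag{3}$$
Discard the cycle containing $\tau$ and the next $w$ cycles, and number the later cycles $1,2,\dots$.

*Estimation.* Let $D_i$ be the event that, in cycle $i$, $\|\theta_j-\mu\|_*>\delta_j$ for some $j\le j^*$. It depends only on the last $w$ sweeps, which all follow the change. We have $\theta_j-\mu\sim N(0,2^{-j}V^{-1})$. By (2), $\|\theta_j-\mu\|_Z^2$ is stochastically at most $2^{-j}(\Lambda/B)\chi_m^2$. The bound $P(\chi_m^2>2m+3x)\le e^{-x}$ (Laurent and Massart 2000) and a union bound over $j$ and $Z$ give $P(D_i)\le\varepsilon/(2m)$.

*Drift.* Outside $D_i$, the index $j^*$ passes the test in step 3, because $(1-\varepsilon)(g-\delta_{j^*})\ge g/2\ge\delta_{j^*}/\varepsilon$. So the chosen index is at most $j^*$, and $\|\theta-\mu\|_*\le\varepsilon\|\theta\|_Z$. Hence
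$$g\le N(\theta)+\varepsilon\|\theta\|_Z\le(1-\varepsilon)^{-2}\|\theta\|_Z.$$
The conditional mean of $\xi$ is then at least $(1-\varepsilon)\|\theta\|_Z\ge(1-3\varepsilon)g$, and that of $a\xi-a^2/2$ is at least $(\frac12-4\varepsilon)g^2$. On $D_i$, the mean of $\xi$ is still at least $-\|\mu\|_*\ge-mg$. The increments $a\xi-a^2/2$ of cycle $i$ therefore sum to at least
$$\zeta_i=B'g^2\left(\tfrac12-4\varepsilon-2m\mathbf 1_{D_i}\right)+a\sqrt{B'}\,G_i,$$
where $G_i$ is standard normal given the past.

*Stopping.* Let $\nu$ be the first $i$ with $\zeta_1+\dots+\zeta_i\ge h$. The alarm occurs by the end of cycle $\nu$. Put $\nu_n=\nu\wedge n$ and $x=E\nu_n$. The event $\{\nu_n>i-w\}$ contains $\{\nu_n\ge i\}$ and is independent of $D_i$. Thus $E\sum_{i\le\nu_n}\mathbf 1_{D_i}\le\varepsilon(x+w)/(2m)$, and
$$E\sum_{i\le\nu_n}\zeta_i\ge B'g^2\left[(\tfrac12-5\varepsilon)x-\varepsilon w\right].$$
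On the other hand, $EG_{\nu_n}^2\le E\sum_{i\le\nu_n}G_i^2=x$, so
$$E\sum_{i\le\nu_n}\zeta_i\le h+\tfrac12B'g^2+g\sqrt{B'x}\le h+\tfrac12B'g^2+\varepsilon B'g^2x+\frac1{4\varepsilon}.$$
Comparing the two bounds and letting $n\to\infty$ gives
$$B'E\nu\le\frac{2h+1/(2\varepsilon)}{(1-12\varepsilon)g^2}+O(B'w).$$
The expected delay is at most $(1+\varepsilon)B'(w+1+E\nu)$. The theorem follows from (3), $h=\log\gamma+O(\bar\beta)$ and $(1+\varepsilon)/(1-12\varepsilon)\le1+26\varepsilon$. ∎

**Remark 1** (finite precision). The algorithm stores $O(J+1)$ vectors, a cycle counter modulo $2^J$, the position within the cycle, and the $W_a$. With a sweep of polynomial length and a polynomial-time selector, it becomes real-time after three changes.

- Multiply the radii $\delta_j$ by a constant, and increase $J$ accordingly, to cover the rounding error in $\theta_j$.
- Round the increments of $W_a$ downward, with error at most $\varepsilon4^{-b}/m^2\le\varepsilon g^2$.
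- Raise an alarm if a reading is clipped, and use $h=\log(\gamma(|\mathcal A|+1))$.

Polynomially many bits make the pre-change clipping probability at most $e^{-h}$ per epoch. Adding $e^h$ times the number of clipped epochs to $\sum_aS_a$ then preserves Lemma 1. In Theorem 1, only the constants $26$ and $C_0$ change.

### Adaptive Sampling with Fewer Factors than Observed Sensors

Let $\Sigma=I+FF'$ have $r<m$ factors, and write $f_i'$ for the rows of $F$.

**Lemma 2.** *There is a norm $N$ with $\frac{m-r}{m}\|\cdot\|_*^2\le N^2\le\|\cdot\|_*^2$ that has a polynomial-time selector.*

*Proof.* For $z\in[0,1]^p$ put
$$\varphi(z;\theta)=\min_{v\in\mathbb R^r}\ \sum_iz_i(\theta_i-f_i'v)^2+\|v\|^2.$$
This is a positive semidefinite quadratic form in $\theta$. As a function of $z$ it is concave and nondecreasing, and it vanishes at $0$. The Woodbury identity gives $\varphi(\mathbf 1_Z;\theta)=\|\theta\|_Z^2$. Let $N(\theta)^2$ be its maximum subject to $\sum_iz_i\le m-r$. Taking $z=\frac{m-r}m\mathbf 1_Z$ gives the lower bound on $N$.

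Now take any feasible $z$, let $v$ be the minimizer, and put $e_i=\theta_i-f_i'v$. The polytope
$$\Big\{y\in[0,1]^p:\ \sum_iy_i\le m-r,\quad\sum_iy_ie_if_i=v\Big\}$$
contains $z$. On it, $v$ remains the minimizer, so $\varphi(y;\theta)=\sum_iy_ie_i^2+\|v\|^2$ is affine. Linear programming finds a vertex $y$ with $\varphi(y;\theta)\ge\varphi(z;\theta)$.

A vertex has at most $r+1$ fractional coordinates. If it has any, at most $m-r-1$ of its coordinates equal one. In all cases its support lies in an $m$-subset $Z$, and monotonicity gives $\|\theta\|_Z^2\ge\varphi(z;\theta)$. This proves $N\le\|\cdot\|_*$.

Finally, $N(\theta)^2/\|\theta\|^2$ lies between $2^{-\mathrm{poly}(s)}$ and $1$. So the ellipsoid method finds a $z$ within a factor $1-\varepsilon$ of the maximum in polynomial time. ∎

**Lemma 3.** *A sweep with $\Lambda=2p/(m-r)$ and $B=\lceil4\Lambda\log(2p)\rceil$ can be found in expected polynomial time.*

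*Proof.* Draw an $m$-subset $Z$ with probability proportional to $\det\Sigma_Z$. This takes polynomial time (Deshpande and Rademacher 2010). Let $\lambda_j$ be the eigenvalues of $\Sigma$, and let $e_m$ denote the elementary symmetric polynomial.

Differentiate $\sum_Zx^{|Z|}\det\Sigma_Z=\det(I+x\Sigma)$ with respect to $\Sigma$ and compare coefficients of $x^m$. This shows that the projection $\Sigma^{1/2}\Phi_Z\Sigma^{1/2}$ has an expectation with eigenvalues
$$\pi_j=\lambda_je_{m-1}(\lambda_{-j})/e_m(\lambda).$$
These lie in $[0,1]$ and sum to $m$. They are ordered as the $\lambda_j$ are, since $\pi_i-\pi_j=(\lambda_i-\lambda_j)e_{m-1}(\lambda_{-i,-j})/e_m(\lambda)$. At least $p-r$ of the $\lambda_j$ equal the minimum value $1$, so $\min_j\pi_j\ge(m-r)/p$.

The matrix Chernoff bound (Tropp 2012) states that if independent $p\times p$ matrices between $0$ and $I$ have expected sum at least $\alpha I$, then their sum is at least $\alpha I/2$ except with probability $pe^{-\alpha/8}$. Hence $B$ independent draws satisfy $V\succeq(B/\Lambda)\Sigma^{-1}$ with probability at least $1/2$. This condition can be checked, and it implies (2). ∎

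Theorem 1 and Remark 1 now give the following.

**Corollary 1.** *With $r<m$ factors, a real-time scheme with expected polynomial preprocessing time has $ARL_0\ge\gamma$ and*
$$ADD(\mu)\le\frac m{m-r}\cdot\frac{(2+O(\varepsilon))\log\gamma+O\!\left(\frac{p\,[m\log(ep/m)+\log(b/\varepsilon)]}{\varepsilon^3(m-r)}\right)}{\|\mu\|_*^2}+O\!\left(\frac{p\log(2p)}{\varepsilon(m-r)}\right)$$
*for every admissible $\mu$. The implied constants are absolute.*

### Two Baselines for an Arbitrary Covariance

**Corollary 2.** *Fix $\varepsilon>0$. On the class of all instances, there is a $(1+\varepsilon)$-competitive family that uses exhaustive search. There is also a $(1+\varepsilon)p$-competitive real-time family whose subsets follow a fixed periodic schedule.*

*Proof.* Following Kiefer and Wolfowitz (1960), let a distribution $\pi$ on $m$-subsets maximize $\log\det\Phi_\pi$, where $\Phi_\pi=\sum_Z\pi_Z\Phi_Z$. First-order optimality gives $\mathrm{tr}(\Phi_\pi^{-1}\Phi_Z)\le p$, so $\Phi_Z\preceq p\Phi_\pi$. By Carathéodory's theorem we may assume that $\pi$ has at most $2p^2$ support points. Put $B_0=\lceil2p^2/\varepsilon\rceil$ and list each $Z$ exactly $\lceil B_0\pi_Z\rceil$ times. This is a sweep with $B\le(1+\varepsilon)B_0$ and $\Lambda=(1+\varepsilon)p$.

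For the first family, apply Theorem 1 with $N=\|\cdot\|_*$ and the exact selector.

For the second, repeat the sweep forever. The $Y_c$ form a fully observed stream with covariance $V^{-1}$, and $(B/\Lambda)\|\mu\|_*^2\le\mu'V\mu\le B\|\mu\|_*^2$. Run Algorithm 1 on this stream with budget $p$, the trivial sweep and selector, and $b$ increased by $O(\log B)$. The sweep that straddles $\tau$ is harmless, since the proof of Theorem 1 allows any earlier history. Multiplying the delay bound by $B$ gives the ratio $(1+O(\varepsilon))p$. In both cases, rescale $\varepsilon$. ∎

## Limits of Real-Time Sampling

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $\varepsilon,a,\rho\in(0,1)$.*

*(a) No real-time family is $\min(p,m^2)^{1-\varepsilon}$-competitive on the instances with $p=\lceil m^{1/a}\rceil$ and at most $(1+\varepsilon)m$ factors.*

*(b) No real-time family is $\left(\frac1{1-\rho}-\varepsilon\right)$-competitive on the instances with at most $\rho m$ factors.*

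*Both statements hold even if $F$ has integer entries of magnitude $\mathrm{poly}(p)$ and $\mu\in\{0,1\}^p$.*

We first show that a fast detector must actually find an informative subset. We then build one covariance matrix whose informative subsets certify satisfiability, for all formulas of a given length. Below, $x\in\{0,1\}^n$ encodes a formula, and auxiliary notation is independent of the preceding section.

### From Fast Detection to Informative Subsets

The next lemma adapts the change of measure of Lai (1998).

**Lemma 4.** *Let $ARL_0\ge\gamma$ and let $w<\gamma$ be a positive integer. There is a $\tau$ with $P_\infty(T\ge\tau)>0$ such that, for all $\mu$, $\epsilon\in(0,1)$ and $R>0$ with $wR\le2(1-\epsilon)\log\gamma$,*
$$P_{\tau,\mu}\Big(T<\tau+w,\ \max_{\tau\le t\le T}\|\mu\|_{Z(t)}^2\le R\ \Big|\ T\ge\tau\Big)\le w\gamma^{-\epsilon/2}+\frac8{\epsilon^2\log\gamma}.$$

*Proof.* Some $\tau=iw+1$ satisfies $P_\infty(T<\tau+w\mid T\ge\tau)\le w/\gamma$. Otherwise $E_\infty T<w\sum_{i\ge0}(1-w/\gamma)^i=\gamma$.

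Under $P_{\tau,\mu}$, the log-likelihood ratio of a post-change epoch has conditional mean $\|\mu\|_{Z(t)}^2/2$ and variance $\|\mu\|_{Z(t)}^2$. Sum its centered parts over the epochs $t\le T$ in $[\tau,\tau+w)$ whose reward is at most $R$. This martingale sum has variance at most $2\log\gamma$. It therefore exceeds $\frac\epsilon2\log\gamma$ with probability at most $8/(\epsilon^2\log\gamma)$. On the rest of the stated event the likelihood ratio is at most $\gamma^{1-\epsilon/2}$, so that part has probability at most $\gamma^{1-\epsilon/2}w/\gamma$. ∎

**Lemma 5.** *Suppose that for all large $n$ we have an instance of size $\mathrm{poly}(n)$, shifts $\mu^x\in\{0,1\}^p$ computable from $x$ by circuits of size $\mathrm{poly}(n)$, and rationals $1/\mathrm{poly}(n)\le R_0<R_1\le\mathrm{poly}(n)$ of polynomial bit length, such that:*

- *if $x$ is satisfiable, then $\mu^x$ is admissible and $\|\mu^x\|_*^2\ge R_1$;*
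- *otherwise $\|\mu^x\|_*^2\le R_0$.*

*If a real-time family is $C$-competitive for these instances and shifts, and $CR_0\le(1-\epsilon)^3R_1$ for a fixed $\epsilon\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Let $\log\gamma$ be a sufficiently large polynomial in $n$. Put $w=\lfloor2(1-\epsilon)\log\gamma/R_0\rfloor$ and take $\tau$ from Lemma 4. For satisfiable $x$,
$$ADD(\mu^x)\le2(1-\epsilon)^3\log\gamma/R_0+\mathrm{poly}(n)\le(1-\epsilon)w.$$
By Markov's inequality, $T<\tau+w$ has conditional probability at least $\epsilon$. By Lemma 4, with probability at least $\epsilon/2$ the scheme uses a subset of reward greater than $R_0$ during these $w$ epochs.

The epoch $\tau$ may be exponentially large, but we need not simulate up to it. Call a *seed* the memory at the start of epoch $\tau$, drawn given $T\ge\tau$, together with the noise vectors and random bits of the next $w$ epochs. Its law does not depend on $x$. Because $\mu^x\in\{0,1\}^p$, polynomially many bits of the noise determine all rounded readings.

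Draw $\lceil2(n+1)/\epsilon\rceil$ independent seeds. A given satisfiable $x$ fails on all of them with probability at most $e^{-n-1}$, so some list of seeds works for every satisfiable $x$. Hard-wire this list into a circuit. On input $x$, the circuit simulates each seed and accepts if some chosen subset has reward greater than $R_0$. It has polynomial size and decides satisfiability. ∎

### Low-Rank Moment Matrices

Fix integers $\ell\ge2$ and $d\ge3$, and put $D=d+\ell$. Let $\Psi$ be a 3-CNF formula in Boolean variables $\omega_i$, and write $\omega^S=\prod_{i\in S}\omega_i$.

Any real numbers $(s_S)_{|S|\le D+\ell}$ define a linear functional $\mathcal L$ by $\mathcal L(\omega^S)=s_S$, where products are reduced using $\omega_i^2=\omega_i$. For $|S|\le D$, $\alpha\in\{0,1\}^S$ and $|U|\le\ell$, define
$$\nu_S(\alpha)=\mathcal L(\mathbf 1\{\omega|_S=\alpha\}),\qquad M[U,S]=s_{U\cup S}.$$
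The $\nu_S$ are signed measures with consistent marginals. Call $(S,\alpha)$ *forbidden* if $\alpha$ falsifies a clause whose variables all lie in $S$. Write $\mathrm{sv}_\ell$ for the $\ell$-th largest singular value.

**Lemma 6.** *Let $\vartheta_0>0$ and $\vartheta_j=2^{-(D+2)j}\vartheta_0$. Suppose that $\mathrm{sv}_\ell(M)<\vartheta_\ell/(\ell2^D)$, and that $|\nu_S(\alpha)|<\vartheta_\ell$ for all forbidden $(S,\alpha)$. Then there are fewer than $\ell$ satisfying assignments $\omega_{(i)}$ of $\Psi$ and reals $w_i$ such that*
$$\Big|s_S-\sum_iw_i\,\omega_{(i)}^S\Big|\le\vartheta_0\quad\text{for all }|S|\le d.$$

*Proof.* We use the fact that any collection of at most $\ell$ distinct binary strings stays distinct on some set of fewer than $\ell$ coordinates. To see this, keep adding a coordinate that splits a class of strings not yet distinguished.

Let $n_j$ be the maximum, over $|S|\le D$, of the number of entries of $\nu_S$ of magnitude at least $\vartheta_j$. We claim that $n_\ell<\ell$. Otherwise take such entries $\alpha_1,\dots,\alpha_\ell$ of some $\nu_S$, and a set $U\subseteq S$ with $|U|<\ell$ that separates them. Then
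$$\mathcal L\big(\mathbf 1\{\omega|_U=\alpha_i|_U\}\,\mathbf 1\{\omega|_S=\alpha_j\}\big)=\mathbf 1\{i=j\}\,\nu_S(\alpha_j).$$
This diagonal matrix equals $P'M\tilde P$, where the columns of $P$ and $\tilde P$ are the coefficient vectors of the indicators. Each column has norm at most $2^{D/2}$. Hence $\vartheta_\ell\le\ell2^D\mathrm{sv}_\ell(M)$, a contradiction.

Since $0\le n_0\le\dots\le n_\ell<\ell$, some $j<\ell$ has $n_j=n_{j+1}$. Call an entry *heavy* if its magnitude is at least $\vartheta_{j+1}$, and *light* otherwise. Put $E=2^D\vartheta_{j+1}=\vartheta_j/4$. Every $\nu_S$ has at most $n_j$ heavy entries, and its light entries have total magnitude at most $E$.

Some $\nu_{S_0}$ has $n_j$ entries of magnitude at least $4E$, and its other entries are light. Choose $U\subseteq S_0$ with $|U|<\ell$ that separates these $n_j$ entries. Let $\alpha_i$ now denote their restrictions to $U$, and put $w_i=\nu_U(\alpha_i)$. Then $|w_i|\ge3E$.

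Fix $S$ with $|S|\le d$. The entries of $\nu_{U\cup S}$ that extend $\alpha_i$ sum to $w_i$, so one of them is heavy. By counting, each $\alpha_i$ has exactly one heavy extension $\alpha_{i,S}$, and all other entries are light. Thus $|\nu_{U\cup S}(\alpha_{i,S})|\ge2E$.

For $v\in S$, the restriction of $\alpha_{i,S}$ to $U\cup\{v\}$ has weight of magnitude at least $E$. It is therefore heavy and equals $\alpha_{i,\{v\}}$. So all the $\alpha_{i,S}$ are restrictions of a single assignment $\omega_{(i)}$. Heavy entries are not forbidden, so taking $S$ to be the variables of each clause shows that $\omega_{(i)}$ satisfies $\Psi$.

Finally, expand both $s_S$ and $\sum_iw_i\omega_{(i)}^S$ in the entries of $\nu_{U\cup S}$. In the difference, the heavy entries cancel and each light entry has a coefficient in $[-1,1]$. The error is at most $E\le\vartheta_0$. ∎

### One Covariance Matrix for All Formulas

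We need generic matrices with small integer entries.

**Lemma 7.** *Let $k\ge1$. Consider $H$ pairs $(I,U)$, each consisting of a set $I\subseteq\{1,\dots,n_1\}$ and a subspace $U\subseteq\mathbb R^{n_2}$ with $\dim U\le|I|-k$. There is an integer $n_1\times n_2$ matrix $\Pi$, with entries of magnitude at most $\mathrm{poly}(n_1,n_2)H^{1/k}$, such that $\|(\Pi u)_I\|\ge\|u\|$ for every pair and every $u\in U$.*

*Proof.* Take a standard Gaussian matrix. Restricted to the rows $I$ and an orthonormal basis of $U$, it is again standard Gaussian. The distance of any column from the span of the others is a $\chi$ variable with more than $k$ degrees of freedom. It is at most $y\le1$ with probability at most $y^k$.

Set $y=(4n_1H)^{-1/k}$. With probability at least $3/4$, all these distances exceed $y$, and then every restriction has least singular value at least $y/\sqrt{n_1}$. With probability at least $3/4$, the Frobenius norm is at most $2\sqrt{n_1n_2}$. Fix a matrix with both properties, multiply it by $2n_1\sqrt{n_2}/y$, and round its entries. Rounding changes singular values by at most $\sqrt{n_1n_2}$. ∎

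**Lemma 8.** *For every even $\ell\ge2$ there is an integer $c=c(\ell)$ with the following property. Fix $d\ge3$, let $n$ be large, and let $q\in[n^d,2n^d]$ be prime. Let $g\ge1$ and $k\ge q^{d+c}$ be integers bounded by $\mathrm{poly}(n)$.*

*Then there are an integer $K\in[k,kq^c]$ and an integer matrix $F$ with $r=(\ell/2+2)K$ columns and entries of magnitude $\mathrm{poly}(n)$. Its rows comprise $g$* signal *sensors of each of $q^{2d}$ types, and at most $q^c(q^{2d}+k)$* auxiliary *sensors, each of its own type. There are also shifts $\mu^x\in\{0,1\}^p$, supported on the signal sensors and computable by polynomial-size circuits, such that for $\Sigma=I+FF'$:*

*(i) If $x$ is satisfiable, some set of at most $gq^d+5K$ sensors has reward at least $gq^d-1$.*

*(ii) Otherwise, every set with at most $\ell K/2$ auxiliary sensors and at most $r-K$ types has reward at most $16\ell gq^{2-d}$.*

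*Proof.* Exponents hidden in $\mathrm{poly}(n)$ may depend on $\ell$ and $d$. The constant $c$ will not depend on $d$.

*Step 1: nearly orthogonal patterns.* Let $P_x$ be the polynomial over $\mathbb F_q$ with coefficient vector $x$. For $\lambda=(i_1,j_1,\dots,i_d,j_d)\in\mathbb F_q^{2d}$ put
$$\chi(x)_\lambda=\prod_{l=1}^d\mathbf 1\{P_x(i_l)=j_l\}.$$
This is a tensor power of the polynomial design of Nisan and Wigderson (1994). Distinct polynomials $P_x$ agree at fewer than $n$ points, so
$$\|\chi(x)\|^2=q^d,\qquad0\le\langle\chi(x),\chi(\tilde x)\rangle\le n^d\le q\quad(x\ne\tilde x).\tag{4}$$

*Step 2: one formula.* Consider a circuit that takes a string $x$ and a candidate assignment, and checks that the assignment satisfies $x$. For each $i\in\mathbb F_q$ it also computes the bits of $P_x(i)$. A decoding tree turns these bits into the indicators $\mathbf 1\{P_x(i)=j\}$. Each tree has $O(q)$ gates, of which only $O(\log q)$ are true.

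Let $\Psi$ be the 3-CNF, with one variable per input and gate, stating that the circuit is evaluated correctly and that the check succeeds. For an absolute constant $c_1$ and large $n$, it has at most $q^2n^{c_1}$ variables, and each satisfying assignment has at most $qn^{c_1}$ ones.

Let $S(\lambda)$ be the set of indicator variables occurring in $\chi(\cdot)_\lambda$. As $\omega$ ranges over the satisfying assignments of $\Psi$, the vector $(\omega^{S(\lambda)})_\lambda$ ranges over the $\chi(x)$ with $x$ satisfiable.

Recall that $n\le q^{1/d}$. So the number $Q$ of moments $s_S$ is at most $q^{2d+O_\ell(1)}$. A satisfying assignment has at most $q^{d+O_\ell(1)}$ nonzero moments, which is at most $k$ when $c$ is large enough. The matrix $M$ has $Q_0\le q^{O_\ell(1)}$ rows and $Q_1\le Q$ columns.

*Step 3: a linear system.* Let $\mathcal G$ be a multiset of $16\ell^2\times Q_0$ matrices whose entries, under a uniform choice from $\mathcal G$, are 4-wise independent uniform signs. Such a multiset exists with size polynomial in the number of entries (Alon, Babai, and Itai 1986). Put $\mathcal V=\{-Q_0,\dots,Q_0\}^{16\ell^2}$ and $K=k|\mathcal G|$. Both $|\mathcal G|$ and $|\mathcal V|$ are at most $q^{O_\ell(1)}$.

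By Lemma 7 with $H\le2^{3k}(Q+1)^k$, there is a $3k\times Q_1$ integer matrix $\Gamma$ with polynomially bounded entries such that
$$\|(\Gamma y)_I\|\ge\|y\|\quad\text{whenever }|I|=2k\text{ and }|\mathrm{supp}(y)|\le k.\tag{5}$$

The *signal unknowns* are $\sigma=(\sigma_\lambda)$. The *auxiliary unknowns*, collected in a vector $\xi$, are the moments $s_S$ together with vectors $y_{G,v}\in\mathbb R^{Q_1}$ and $z_{G,v}\in\mathbb R^{3k}$ for $(G,v)\in\mathcal G\times\mathcal V$. There are at most $q^c(q^{2d}+k)$ of them when $c$ is large enough. Let $A(\sigma,\xi)$ list the following integer linear forms:

- $\sigma_\lambda-s_{S(\lambda)}$, for each $\lambda$;
- $\nu_S(\alpha)$, for each forbidden $(S,\alpha)$;
- the entries of $GM-\sum_{v\in\mathcal V}v\,y_{G,v}'$, for each $G$;
- the entries of $z_{G,v}-\Gamma y_{G,v}$, for each $(G,v)$.

*Step 4: satisfiable inputs.* Take a satisfying assignment $\omega$ of $\Psi$ with input $x$, and put $\sigma=\chi(x)$ and $s_S=\omega^S$. Then $M=\phi\psi'$ for binary vectors $\phi,\psi$. For each $G$ set $y_{G,G\phi}=\psi$ and $z_{G,G\phi}=\Gamma\psi$, and set all other $y$ and $z$ to zero. Then $A(\sigma,\xi)=0$. The vector $\xi$ has polynomially bounded entries, and at most $k+4k|\mathcal G|\le5K$ of them are nonzero.

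*Step 5: unsatisfiable inputs.* We show that there is $\eta=1/\mathrm{poly}(n)$ such that, if $x$ is not satisfiable and $|\mathrm{supp}(\xi)|\le\ell K/2$, then
$$\langle\sigma,\chi(x)\rangle^2\le16\ell q^{2-d}\left(\|\sigma\|^2+\eta^{-2}\|A(\sigma,\xi)\|^2\right).\tag{6}$$
By homogeneity, it suffices to bound the left side by $16\ell q^{2-d}$ when $\|\sigma\|\le1$ and $\|A(\sigma,\xi)\|\le\eta$.

Call $(G,v)$ *active* if $(y_{G,v},z_{G,v})$ has more than $k$ nonzero entries. There are fewer than $\ell|\mathcal G|/2$ active pairs. Hence more than half of the $G$ belong to fewer than $\ell$ active pairs. For an inactive pair, $z_{G,v}$ has at least $2k$ zero entries, so (5) gives $\|y_{G,v}\|\le\eta$.

Let the columns of $W$ be the top $\ell$ left singular vectors of $M$. By 4-wise independence, each entry of $W'G'GW/(16\ell^2)-I$ has mean zero and variance at most $2/(16\ell^2)$. The expected squared Frobenius norm of this matrix is at most $1/8$. So for at least half of the $G$ its norm is at most $1/2$. For those $G$, the least singular value of $GW$ is at least $1$, which gives $\mathrm{sv}_\ell(GM)\ge\mathrm{sv}_\ell(M)$.

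Some $G$ has both properties. For this $G$, the active terms of $\sum_vv\,y_{G,v}'$ form a matrix of rank less than $\ell$. Since $\|v\|\le4\ell Q_0$,
$$\mathrm{sv}_\ell(M)\le\mathrm{sv}_\ell(GM)\le(1+4\ell Q_0|\mathcal V|)\,\eta.$$
Put $\delta=q^{1-d}$ and $\vartheta_0=\delta q^{-d}/2$. Choose $\eta$ so that the right side is less than $\vartheta_\ell/(\ell2^D)$. Then also $\eta<\vartheta_\ell\le\delta/2$, and Lemma 6 applies.

It yields a vector $\tilde\sigma=\sum_iw_i\,\chi(x_i)/q^{d/2}$ with $\|\sigma-\tilde\sigma\|\le\eta+q^d\vartheta_0\le\delta$. Here we have rescaled the weights and merged equal terms, so the $x_i$ are fewer than $\ell$ distinct satisfiable strings. By (4), the normalized patterns have inner products at most $\delta$. For large $n$,
$$\tfrac12\sum_iw_i^2\le(1-\ell\delta)\sum_iw_i^2\le\|\tilde\sigma\|^2\le4,$$
so $\sum_i|w_i|\le\sqrt{8\ell}$. Since $x$ differs from every $x_i$,
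$$q^{-d/2}|\langle\sigma,\chi(x)\rangle|\le\delta(1+\sqrt{8\ell})\le4\delta\sqrt\ell.$$
This proves (6).

*Step 6: the sensors.* Apply Lemma 7, with slack $K$ and $I=\{1,\dots,r\}$, to the spans of all sets of at most $r-K$ columns of $A$. Since $r/K$ is constant, we obtain an integer matrix $\Pi$ with $r$ rows and polynomially bounded entries such that
$$\|\Pi A(\sigma,\xi)\|\ge\|A(\sigma,\xi)\|\quad\text{whenever }|\mathrm{supp}(\sigma,\xi)|\le r-K.\tag{7}$$

Let $L=\lceil1/\eta\rceil$, and let $L_1$ be a large integer fixed below. For each $\lambda$, create $g$ sensors whose loading is $L$ times column $\lambda$ of $\Pi A$ and whose shift is $\chi(x)_\lambda$. For each auxiliary unknown, create one sensor whose loading is $LL_1$ times its column of $\Pi A$ and whose shift is $0$. The loadings are the rows of $F$. They do not depend on $x$.

Given $u\in\mathbb R^p$, let $\sigma_\lambda$ be the mean of $u$ over type $\lambda$, and let $\xi$ be $L_1/g$ times the auxiliary part of $u$. Then
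$$u'\mu^x=g\langle\sigma,\chi(x)\rangle,\qquad F'u=Lg\,\Pi A(\sigma,\xi),\qquad\|u\|^2\ge g\|\sigma\|^2.$$

If $u$ is supported on a set as in (ii), then (7) gives
$$u'\Sigma u\ge g\left(\|\sigma\|^2+\eta^{-2}\|A(\sigma,\xi)\|^2\right).$$
Together with (6) and (1), this proves (ii).

For (i), take $\xi$ from Step 4. Let $u$ equal $\mu^x$ on the signal sensors and $g\xi/L_1$ on the auxiliary sensors. A polynomial $L_1$, the same for all $x$, makes $\|g\xi/L_1\|\le1$. Then $F'u=0$, $u'\mu^x=gq^d$ and $\|u\|^2\le gq^d+1$. By (1), the support of $u$ has reward at least $gq^d-1$. ∎

### Proof of Theorem 2

In both parts take $b=\lceil\log_2p\rceil$. Since $\Sigma\succeq I$, the reward of a set is at most the number of shifted sensors in it. The shifts of satisfiable inputs will thus have $1\le\|\mu^x\|_*^2\le p$, and are admissible. We may add sensors with zero loading and zero shift, because they contribute nothing to any reward.

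*(a)* Choose an even $\ell\ge\max(12,4/\varepsilon)$, and let $c=c(\ell)$. Put $\kappa=\max(1,2a)$ and $c'=\lceil(c+1)/(1-a)\rceil$. Choose an integer $d>(c+c'+2)/\varepsilon$. Apply Lemma 8 with $g=1$ and $k=\lceil q^{\kappa d+c'}\rceil$, and set $m=\ell K/2$. Then $r=(1+4/\ell)m\le(1+\varepsilon)m$.

The number of sensors is at most $q^{c+1}\max(q^{2d},k)$. We have $k^{1/a}\ge q^{2d+c+1}$ and $k^{1/a-1}\ge q^{c+1}$. So this number is at most $k^{1/a}\le m^{1/a}$, and we can pad to $p=\lceil m^{1/a}\rceil$.

Since $q^d+5K\le m$, and every $m$-subset meets the conditions of Lemma 8(ii), we may take
$$R_1=q^d-1,\qquad R_0=16\ell q^{2-d},\qquad R_1/R_0\ge q^{2d-2}/(32\ell).$$
On the other hand, $m\le\ell q^{\kappa d+c+c'}$, so
$$\min(p,m^2)\le2m^{2/\kappa}\le2\ell^2q^{2d+2(c+c')}.$$
By the choice of $d$, we have $C:=\min(p,m^2)^{1-\varepsilon}\le q^{2d-3}$ for large $n$. Thus $CR_0/R_1\to0$, and Lemma 5 applies.

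*(b)* Let $\ell$ be large and even, and take $d=3$ and $k=q^{2d+c}$. In the construction, $K$ and $r$ do not depend on $g$. Put $m=\lceil r/\rho\rceil$ and $g=\lfloor(m-5K)/q^d\rfloor$, and pad if needed so that $p\ge m$. By Lemma 8(i) we may take $R_1=m-6K$.

Suppose $x$ is not satisfiable and $|Z|=m$. If $Z$ has at most $\ell K/2$ auxiliary sensors, it has at most $\ell K/2+q^{2d}\le r-K$ types. Its reward is then at most $16\ell mq^{2-2d}=o(m)$. Otherwise $Z$ has at most $m-\ell K/2$ signal sensors, and this number bounds its reward. So for large $n$ we may take $R_0=m-r+2K$.

Since $K/m\le2/\ell$ and $r/m\to\rho$,
$$\liminf_{n\to\infty}\frac{R_1}{R_0}\ge\frac{1-12/\ell}{1-\rho+4/\ell}.$$
For large $\ell$ this exceeds $1/(1-\rho)-\varepsilon$, and Lemma 5 applies. ∎

## Illustrative Studies

Two exact calculations show why Corollary 1 is useful even with a single factor.

### Equicorrelated Sensors

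One experiment of Zhang and Hoi (2019) has $p=100$, $m=5$, correlations $1/2$, and sixteen sensors shifted by $\delta$. With unit variances, a subset containing $i$ shifted sensors has reward $2\delta^2(i-i^2/6)$.

Five shifted sensors give $5\delta^2/3$. The optimum is $3\delta^2$, and it uses two unchanged sensors to cancel the common noise. So under correlation the best subset need not consist of changed sensors, even when enough of them are available. Here $r=1$, and Corollary 1 guarantees a ratio arbitrarily close to $5/4$ for every admissible shift.

### Failure of Ranking and Greedy Selection

Let $m\ge2$ and take one factor, with three groups of sensors:

- $m$ sensors with loading $0$ and shift $2/L$;
- $m-1$ sensors with loading $L$ and shift $1$;
- one sensor with loading $(m-1)L$ and shift $0$.

Even when $\mu$ is known, ranking by standardized shift and forward greedy selection both choose the first group, whose reward is $4m/L^2$. Putting weight $1$ on the second group and $-1$ on the last sensor in (1) gives reward at least $(m-1)^2/m$. Both heuristics thus have unbounded ratio as $L\to\infty$. The ratio in Corollary 1 stays arbitrarily close to $m/(m-1)$.

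## Conclusions

This paper studied what real-time adaptive sampling can achieve in POMSCD when the covariance is known in advance. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we found that (i) with $\rho m<m$ noise factors, the optimal ratio to the oracle delay is $1/(1-\rho)$; and (ii) with slightly more than $m$ factors and $m\approx p^a$, $1/2\le a<1$, it is $p^{1-o(1)}$, which a fixed schedule already attains.

These are worst-case statements, and the lower bounds use false alarm levels with $\log\gamma$ polynomial in $p$. For general covariances with $m<\sqrt p$, the optimal ratio lies between $m^{2-o(1)}$ and $p$, and its exact order remains open.
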